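# A Short Proof of the Analyticity Criterion for HKM Paths of Monotone Semidefinite Linear Complementarity Problems under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a monotone semidefinite linear complementarity problem (SDLCP) that has a strictly complementary solution, and an off-central path $(X(\mu),Y(\mu))$ generated by the dual HKM direction. Sim and Zhao proved that the path is analytic in $\sqrt\mu$ at $\mu=0$ if and only if $Y_{12}(\mu)/\mu$ is, where $Y_{12}$ is the off-diagonal block determined by that solution. We give a short, self-contained proof. It rests on two observations: the path equation says that a certain matrix is skew-symmetric, and the rescaled linear constraints are parametrized by a bounded rational function of $\sqrt\mu$, which cannot have a pole at zero. Their second theorem, that the first derivative with respect to $\sqrt\mu$ is bounded when the solution is also unique, follows in a few lines. A $2\times2$ example shows that uniqueness cannot be dropped from it.

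## 1 Introduction.

Interior point methods move along curves inside the feasible region, and the speed of their last iterations is tied to the smoothness of these curves at the solution set. For semidefinite programs with a strictly complementary solution, Halická [2] showed that the central path is analytic in the barrier parameter $\mu$ at $\mu=0$. Also under strict complementarity, Preiß and Stoer [7] treated the AHO weighted paths of a monotone SDLCP, and Lu and Monteiro [3] proved analyticity in $\sqrt\mu$ for the weighted paths of a semidefinite program associated with the map $X^{1/2}YX^{1/2}$. For recent work without strict complementarity, see [6]. All of these paths are defined by algebraic equations.

Sim and Zhao [10] studied instead the integral curves of a field of search directions. These *off-central paths* solve ordinary differential equations (ODEs), and need not be analytic at $\mu=0$, even in $\sqrt\mu$. For the dual HKM direction and a monotone SDLCP with a strictly complementary solution, the main theorem of [11] identifies the analytic ones: a path is analytic in $\sqrt\mu$ at zero exactly when $Y_{12}(\mu)/\mu$ is. A second theorem in [11] bounds the first derivative in $\sqrt\mu$ when the solution is unique. Sim went on to study analyticity in $\mu$ [8] and the NT direction [9]. The proof in [11] is the only proof of the criterion known to us. Our comparisons and numbered citations refer to its October 2005 preprint.

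Most of that proof is spent on obtaining a system of ODEs that can be used at $\mu=0$. We remove this work in two ways.

The first concerns the linear constraints, which degenerate when the variables are rescaled. In [11], following [7], they are put into a three-level normal form by block Gaussian elimination. Powers of $\sqrt\mu$ are then cancelled row by row, and a separate argument shows that the limiting constraints are monotone. We apply Minty's parametrization of monotone relations [5] to the rescaled constraints. The resulting linear map is rational in $\sqrt\mu$ and has norm at most one. It is therefore analytic at zero, and monotonicity in the limit follows by continuity. No normal form, rank count or description of the limiting constraints is needed.

The second concerns the nonlinear equation, which says that $(XY/\mu)'\,Y^{-1}$ is skew-symmetric. In this form, one use of the product rule shows that the only singular term after rescaling is linear in $Y_{12}/\mu$. This replaces the symmetric Kronecker product calculations of [11, Section 2] and the block expansion in the proof of [11, Theorem 3.1].

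Several ingredients are inherited. The rescaling, and the use of monotonicity and determinants to control the rescaled path, come from [7, 11]; see also [4] for estimates of this kind on the central path. The idea of treating $Y_{12}$ as a known function in the ODE is from [11], as is the trace identity in the proof of necessity. We prove all of these steps here. Beyond linear algebra and calculus, the proofs of both theorems use only Cauchy's theorem on analytic ODEs.

In Section 2 we reduce the path equations to a single unconstrained ODE. In Section 3 we prove the criterion. In Section 4 we prove the derivative bound and show by an example that it fails without uniqueness, which answers a question in [11, Section 5]. Section 5 has concluding remarks.

### 1.1 Notation.

We write $S^n$ for the real symmetric $n\times n$ matrices, $R\bullet S=\operatorname{Tr}(R^TS)$, and $\|R\|^2=R\bullet R$. For square matrices, $\operatorname{sym}(R)=\frac12(R+R^T)$ and $[R,S]=RS-SR$. A matrix $\Omega$ is *skew* if $\operatorname{sym}(\Omega)=0$. In that case $\operatorname{Tr}(\Omega S)=0$ and $S\Omega S$ is skew for every symmetric $S$.

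A function of $t>0$ is *analytic at $0$* if it agrees with a convergent power series in $t$ on some interval $(0,\delta)$. It then has a limit as $t\to0$, which we take as its value at $0$.

*Cauchy's theorem* [1, Chapter 1] is the following statement. If $f$ is analytic near $(0,z_0)$, then the problem $dz/dt=f(t,z)$, $z(0)=z_0$, has a solution analytic near $t=0$, and every solution on an interval $[0,\delta)$ agrees with it for small $t\ge 0$.

## 2 Reduction of the ODEs for an Off-Central Path.

Let $A,B:S^n\to\mathbb R^{n(n+1)/2}$ be linear maps and let $q\in\mathbb R^{n(n+1)/2}$. The SDLCP asks for $X,Y\in S^n$ with

$$
XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\succeq0. \tag{1}
$$

We make two assumptions throughout.

**Assumption 2.1** *The problem is monotone: if $R,S\in S^n$ and $A(R)+B(S)=0$, then $R\bullet S\ge0$.*

**Assumption 2.2** *Problem (1) has a strictly complementary solution, that is, a solution $(X^*,Y^*)$ with $X^*+Y^*\succ0$.*

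**Definition 2.1** *An **off-central path** for the dual HKM direction is a continuously differentiable curve $(X(\mu),Y(\mu))$, $\mu>0$, such that $X,Y\succ0$, $A(X)+B(Y)=q$, and*

$$
\operatorname{sym}\!\Big(Y^{1/2}\big(X'Y+XY'-\tfrac1\mu XY\big)Y^{-1/2}\Big)=0. \tag{2}
$$

**Remark 2.1** This is the setting of [11]. Strict feasibility and surjectivity of $(A,B)$ are also assumed there. The former holds as soon as a path exists, and the latter follows from monotonicity (see the proof of Lemma 2.3). We do not need the normalization $X(1)\bullet Y(1)=n$.

Since $X^*$ and $Y^*$ commute, an orthogonal change of basis, which preserves (2), gives

$$
X^*=\operatorname{diag}(X^*_{11},0),\qquad Y^*=\operatorname{diag}(0,Y^*_{22}),\qquad X^*_{11},\,Y^*_{22}\succ0 .
$$

All $n\times n$ matrices are partitioned in this way, and empty blocks are allowed.

Fix an off-central path. We regard it as a function of $t=\sqrt\mu\in(0,1]$ and write a dot for $d/dt$. Put $G=XY/\mu$. Multiplying (2) on both sides by $Y^{-1/2}$ gives $\operatorname{sym}(G'Y^{-1})=0$, so

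$$
\Omega:=\dot G\,Y^{-1}\ \text{ is skew.} \tag{3}
$$

Let $D=\operatorname{diag}(I,tI)$ and $E=\operatorname{diag}(tI,I)$, so that $DE=tI$. Define the rescaled path $(U,V)$ and the matrix $W$ by

$$
X=DUD=\begin{pmatrix}U_{11}&tU_{12}\\ tU_{12}^T&t^2U_{22}\end{pmatrix},\qquad
Y=EVE=\begin{pmatrix}t^2V_{11}&tV_{12}\\ tV_{12}^T&V_{22}\end{pmatrix},\qquad
W=\frac{Y_{12}}{\mu}=\frac{V_{12}}{t}. \tag{4}
$$

Then $U,V\succ0$ and $G=D\,UV\,D^{-1}$.

**Lemma 2.1** *$\operatorname{Tr}G$ and $\det G$ are constant, and the pairs $(U(t),V(t))$, $0<t\le1$, lie in a compact set of pairs of positive definite matrices.*

*Proof.* By (3), $\operatorname{Tr}\dot G=\operatorname{Tr}(\Omega Y)=0$ and $\frac{d}{dt}\log\det G=\operatorname{Tr}(\dot GG^{-1})=\mu\operatorname{Tr}(\Omega X^{-1})=0$. Hence $X\bullet Y/\mu$ and $\det U\det V$ are positive constants.

Whenever $A(\bar X)+B(\bar Y)=q$, monotonicity gives

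$$
X\bullet\bar Y+\bar X\bullet Y\le X\bullet Y+\bar X\bullet\bar Y .
$$

The choice $(\bar X,\bar Y)=(X(1),Y(1))$ shows that $X$ and $Y$ are bounded. The choice $(X^*,Y^*)$ shows that $X_{22}$ and $Y_{11}$ are $O(\mu)$. So the positive definite matrices $U,V$ have bounded diagonal blocks, and their eigenvalues are bounded above. The product of these $2n$ eigenvalues is a positive constant, so they are also bounded away from zero. **QED**

We next rescale (3). For an arbitrary $n\times n$ matrix $R$, put

$$
\Phi(R)=\operatorname{sym}(URV^{-1}),\qquad\text{and let}\qquad
K(W)=\begin{pmatrix}0&-W\\ W^T&0\end{pmatrix}.
$$

**Lemma 2.2** *For $0<t\le1$,*

$$
\dot U+\Phi\big(\dot V+K(W)\big)=0. \tag{5}
$$

*Proof.* Let $N=D^{-1}\dot D=\operatorname{diag}(0,t^{-1}I)$. Differentiating $G=D\,UV\,D^{-1}$ gives

$$
\dot G=D\big(\dot UV+U\dot V+[N,U]V+U[N,V]\big)D^{-1}.
$$

Since $Y^{-1}=t^{-2}DV^{-1}D$ and $DE=tI$, it follows that

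$$
E\Omega E=\dot U+[N,U]+U\big(\dot V+[N,V]\big)V^{-1}.
$$

Both $E\Omega E$ and $[N,U]$ are skew, and $[N,V]=K(W)$. Taking symmetric parts gives (5). **QED**

To eliminate the linear constraint we use Minty's variable [5],

$$
Z=(U-X^*)+(V-Y^*).
$$

**Lemma 2.3** *There are linear maps $M=M(t):S^n\to S^n$, rational in $t$ with no pole in $[0,\infty)$, such that*

$$
(H-MH)\bullet MH\ge0\qquad\text{for all }H\in S^n,\ t\ge0, \tag{6}
$$

*and such that along the path*

$$
U=X^*+Z-MZ,\qquad V=Y^*+MZ. \tag{7}
$$

*Proof.* For $t>0$, put $A_t(R)=A(DRD)$ and $B_t(S)=B(ESE)$. Since $DRD\bullet ESE=t^2R\bullet S$, monotonicity gives

$$
A_t(R)+B_t(S)=0\ \Longrightarrow\ R\bullet S\ge0 .
$$

Taking $S=-R$ shows that $A_t-B_t$ is injective. It is then invertible, because $\dim S^n=n(n+1)/2$. Define $M=(A_t-B_t)^{-1}A_t$, so that

$$
A_t(R)+B_t(S)=0\iff S=M(R+S).
$$

The pair $(H-MH,\,MH)$ satisfies the equation on the right, which proves (6) for $t>0$. The pair $(U-X^*,\,V-Y^*)$ satisfies the equation on the left, because $DX^*D=X^*$ and $EY^*E=Y^*$. This proves (7).

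The maps $A_t,B_t$ are polynomial in $t$, so $M$ is rational in $t$. By (6) and the Cauchy–Schwarz inequality, $\|MH\|\le\|H\|$ for all $t>0$. A rational function bounded on $(0,\infty)$ has no pole in $[0,\infty)$. Finally, (6) extends to $t=0$ by continuity. **QED**

Let $\Gamma$ be the closure of $\{(t,Z(t)):0<t\le1\}$ in $\mathbb R\times S^n$. It is compact by Lemma 2.1.

**Proposition 2.1** *There is a function $F(t,Z,W)$, affine in $W$ and analytic for $(t,Z)$ in a neighborhood of $\Gamma$, such that along the path*

$$
\dot Z=F(t,Z,W). \tag{8}
$$

*In particular, for some constant $C$,*

$$
\|\dot Z\|\le C\,(1+\|W\|),\qquad 0<t\le1. \tag{9}
$$

*Proof.* Substituting (7) into (5) gives

$$
T\dot Z=\dot MZ-\Phi\big(\dot MZ+K(W)\big),\qquad\text{where } T=I-M+\Phi M:S^n\to S^n.
$$

Use (7) to regard $U$ and $V$ as analytic functions of independent variables $(t,Z)$. By Lemma 2.1 and continuity they are positive definite on $\Gamma$, so $\Phi$ and $T$ are analytic near $\Gamma$. For (8), it remains to show that $T$ is invertible on $\Gamma$.

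Suppose that $TH=0$, and put $S=MH$. Then

$$
0=TH\bullet S=(H-S)\bullet S+\|U^{1/2}SV^{-1/2}\|^2 .
$$

The first term is nonnegative by (6). Hence $S=0$, and then $H=TH=0$. This proves (8), and (9) follows because $\Gamma$ is compact. **QED**

## 3 Asymptotic Analyticity of an Off-Central Path.

We can now prove the main theorem, which is [11, Theorem 3.2].

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, let $(X(\mu),Y(\mu))$ be an off-central path for the dual HKM direction. The following are equivalent.*

*(a) $X(\mu)$ and $Y(\mu)$ converge as $\mu\to0$ and are analytic at $0$ as functions of $t=\sqrt\mu$.*

*(b) $W=Y_{12}(\mu)/\mu$ converges as $\mu\to0$ and is analytic at $0$ as a function of $t=\sqrt\mu$.*

*Proof.* (b) $\Rightarrow$ (a). By (9), $\dot Z$ is bounded, so $Z(t)$ has a limit $Z_0$ as $t\to0$, and $(0,Z_0)\in\Gamma$. Extend $W(t)$ to a neighborhood of $0$ by its power series. Then $f(t,Z)=F(t,Z,W(t))$ is analytic near $(0,Z_0)$. The curve $Z$, with $Z(0)=Z_0$, satisfies $\dot Z=f(t,Z)$ for $t>0$, and by continuity also at $t=0$. By Cauchy's theorem, $Z$ is analytic at $0$. By (7) and (4), so are $U,V,X$ and $Y$.

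(a) $\Rightarrow$ (b). By (4), each entry of $U$ and $V$ is an analytic function divided by a power of $t$. These entries are bounded by Lemma 2.1, so they are analytic at $0$. The same lemma gives $U(0),V(0)\succ0$. Since $W=V_{12}/t$, it suffices to show that $V_{12}(0)=0$.

Multiply (5) by $t$ and let $t\to0$. With all matrices now evaluated at $t=0$, we find that $U\,K(V_{12})\,V^{-1}$ is skew. Multiplying on both sides by $V$ shows that $VU\,K(V_{12})$ is skew. Hence so is its upper left block,

$$
(V_{11}U_{12}+V_{12}U_{22})\,V_{12}^T .
$$

Multiplying this block by $V_{11}^{-1}$ and taking the trace gives

$$
U_{12}\bullet V_{12}+\big\|V_{11}^{-1/2}V_{12}U_{22}^{1/2}\big\|^2=0 .
$$

On the other hand, $A(\dot X(0))+B(\dot Y(0))=0$, so monotonicity and (4) give

$$
0\le\dot X(0)\bullet\dot Y(0)=2\,U_{12}\bullet V_{12}.
$$

Therefore $V_{12}(0)=0$. **QED**

The bound (9) also gives a condition for convergence. It includes [11, Corollary 3.1], which assumes $Y_{12}(\mu)=O(\mu^{(1+\alpha)/2})$ for some $\alpha>0$.

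**Corollary 3.1** *In the setting of Theorem 3.1, if $\int_0^1\|Y_{12}(\mu)\|\,\mu^{-3/2}\,d\mu<\infty$, then the path converges as $\mu\to0$.*

*Proof.* The integral equals $2\int_0^1\|W\|\,dt$. By (9), $\dot Z$ is integrable, so $Z$ converges. Now use (7) and (4). **QED**

## 4 The First Derivative of an Off-Central Path.

The next result is [11, Theorem 4.1].

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, suppose that $(X^*,Y^*)$ is the only solution of (1). Then along every off-central path for the dual HKM direction, the derivatives $\dot X,\dot Y$ with respect to $t=\sqrt\mu$ are bounded on $(0,1]$.*

*Proof.* By Lemma 2.1, $tW=V_{12}$ is bounded. So $t\dot Z$ is bounded by (9), and $t\dot U,\,t\dot V$ are bounded by (7). Differentiating (4) shows that $\dot X_{12},\dot X_{22},\dot Y_{11},\dot Y_{12}$ are bounded. Since $A(\dot X)+B(\dot Y)=0$, the vector $L(\dot X_{11},\dot Y_{22})$ is bounded as well, where

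$$
L(R,S)=A(\operatorname{diag}(R,0))+B(\operatorname{diag}(0,S))
$$

for symmetric blocks $R,S$.

If $L(R,S)=0$, then $\big(X^*+s\operatorname{diag}(R,0),\ Y^*+s\operatorname{diag}(0,S)\big)$ solves (1) for all small $s$, and uniqueness forces $R=0$ and $S=0$. Thus $L$ is injective, so $\dot X_{11}$ and $\dot Y_{22}$ are bounded. **QED**

In [11, Section 5] it is asked whether the conclusion holds without uniqueness. The following example shows that it does not. Here, and only here, we use the existence theorem of [10]: for a monotone SDLCP with $(A,B)$ surjective, every positive definite pair satisfying the linear constraint is the point at $\mu=1$ of an off-central path.

**Example 4.1** Let $n=2$ and take the constraints

$$
X_{12}=0,\qquad X_{22}=Y_{11},\qquad X_{11}+Y_{22}=2 .
$$

The homogeneous constraints imply $X\bullet Y=0$, so the problem is monotone. For each $c\in(0,2)$, the pair $(\operatorname{diag}(c,0),\operatorname{diag}(0,2-c))$ is a strictly complementary solution. Fix $0<\varepsilon<\frac12$ and consider the path with

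$$
X(1)=I,\qquad Y(1)=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}.
$$

Write $a=X_{11}$, $y=Y_{12}$ and $h=\varepsilon^2-(a-1)^2$. By Lemma 2.1, $\operatorname{Tr}G=2$ and $\det G=1-\varepsilon^2$. The first equation gives $X_{22}=Y_{11}=\mu$, and the second then gives $ay^2=\mu h$.

The first row of $G$ is $(a,\,ay/\mu)$, and the first column of $Y^{-1}$ is a positive multiple of $(2-a,\,-y)^T$. With primes denoting $d/d\mu$, the equation $\Omega_{11}=0$ therefore reads

$$
(2-a)\,a'=y\Big(\frac{ay}{\mu}\Big)'=\frac{\mu}{2a}\Big(\frac{ah}{\mu}\Big)',
\qquad\text{that is,}\qquad
\mu a'=-\frac{a\,(1+\varepsilon-a)(a-1+\varepsilon)}{a^2+1-\varepsilon^2}.
$$

This is a scalar autonomous equation in $\log\mu$. Its right side is negative for $1\le a<1+\varepsilon$ and vanishes at $a=1+\varepsilon$. So $a$ increases from $1$ to the limit $1+\varepsilon$ as $\mu$ decreases from $1$ to $0$. For $u=1+\varepsilon-a>0$ we obtain

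$$
\frac{d\log u}{d\log\mu}=\frac{a\,(a-1+\varepsilon)}{a^2+1-\varepsilon^2}\longrightarrow\varepsilon\qquad(\mu\to0).
$$

Hence $u=t^{2\varepsilon+o(1)}$. If $\dot X_{11}$ were bounded we would have $u=O(t)$, which is impossible because $2\varepsilon<1$.

## 5 Conclusion and Future Directions.

For a monotone SDLCP with a strictly complementary solution, every off-central path for the dual HKM direction satisfies the ODE (8), which is regular at $t=0$ apart from the input $W=Y_{12}/\mu$. An analytic input gives an analytic path, and an integrable input gives a convergent path. The bound $W=O(1/t)$ always holds, and it gives a bounded first derivative when the solution is unique. Example 4.1 shows that without uniqueness the derivative can be unbounded, even for starting points arbitrarily close to the central point $(I,I)$.

Lemma 2.3 does not use the path equation (2), so it is also available for other search directions and for weighted paths. We have not addressed how to recognize the analytic paths from the problem data and the starting point, a question also raised in [11].
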